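\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\renewcommand{\vec}{\mathbf}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

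\title{\bfseries\Large Lyapunov exponents of homogeneous white-in-time Gaussian systems: dimension-free bounds without isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study $n$-dimensional non-linear systems consisting of a linear relaxation and a smooth zero-mean Gaussian vector field. The field is white-in-time and homogeneous in space, but it need not be isotropic. Let $\cE$ be the total variance of its Jacobian, minimised over linear changes of coordinates. We prove that, at zero relaxation, the absolute values of the Lyapunov exponents add up to a number between $\cE/336$ and $5\cE/8$, for every dimension and every covariance. The upper constant is optimal. For incompressible or sufficiently weakly compressible fields, it follows that the May--Wigner threshold is at least a universal multiple of $\cE/n$, which is the order known from the isotropic model. Examples show that homogeneity and a bound on the compressibility are both needed for this conclusion. The main tool is a dimension-free Hardy inequality for linear vector fields of rank one.
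\end{abstract}

\section{Introduction}

A system with many interacting components can often be described as a competition between relaxation and interaction,
\begin{equation}\label{model}
\frac{d\vec x(t)}{dt}=-\mu\vec x(t)+\vec f(\vec x(t);t),\qquad \vec x(t)\in\R^n.
\end{equation}
The rate $\mu\geq0$ pulls neighbouring trajectories together, while the vector field $\vec f$ may pull them apart. Since $\vec f$ is rarely known in detail, one takes it to be random and asks for the threshold $\mu_c$ above which relaxation wins. How much must be assumed about the randomness before this question has an answer?

May~\cite{May} took $\vec f$ to be linear and constant in time, with independent coefficients of unit variance, and found a threshold of order $n^{1/2}$. Fyodorov and Khoruzhenko~\cite{FK} met the same scale when counting the equilibria of a non-linear Gaussian field. For fields which are white-in-time the threshold is of order $n$. This was shown by Ipsen and Schomerus~\cite{IS} for a linear model, and by Ipsen~\cite{Ipsen} for the non-linear model~\eqref{model} with a homogeneous and isotropic field. The latter paper points out a difference between the two. The linear model allows purely rotational noise, which causes no instability at all, while the symmetries of the non-linear field exclude that part of parameter space.

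Isotropy makes the white-in-time model solvable, and its Lyapunov spectrum is known exactly~\cite{LeJan,BH,vBD}. It is, however, a severe assumption, since it rules out sparse networks, preferred directions and components with different time-scales. Without isotropy, Furstenberg's theorem~\cite{Furstenberg} can be used to show that the largest exponent of an incompressible flow is positive, but it gives no size. Bedrossian, Blumenthal and Punshon-Smith~\cite{BBPS} made this approach quantitative by means of a Fisher information identity and a hypoelliptic estimate, whose constants depend on the vector fields and on the dimension. More recent quantitative results concern products of large random matrices~\cite{Drogin} and volume-preserving stochastic flows~\cite{VP}. We know of no earlier lower bound which has the correct order uniformly over all homogeneous fields and all dimensions.

In this paper we prove such a bound. Let $\gamma_1\geq\cdots\geq\gamma_n$ be the Lyapunov exponents of~\eqref{model} at $\mu=0$, so that $\mu_c=\gamma_1$. Let $\cE$ be the sum of the variances of the $n^2$ Jacobian entries, minimised over linear coordinates. For every smooth zero-mean Gaussian field which is homogeneous and white-in-time, we show that
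\begin{equation}\label{intro}
\frac{\cE}{336}\leq\sum_{i=1}^n\abs{\gamma_i}\leq\frac{5\cE}{8}.
\end{equation}
No ellipticity, irreducibility or bracket condition is assumed. For incompressible fields we obtain $\mu_c\geq\cE/(384n)$, and the isotropic model shows that only the numerical constant can be improved. Thus the restriction noticed in~\cite{Ipsen} is one instance of a general fact: a homogeneous white-in-time field cannot rotate without stretching, except when it is triangular.

The remaining sections are as follows:\\
--- Section~\ref{sec:model}: the model is defined and its linearisation is split into matrices of rank one.\\
--- Section~\ref{sec:lyapunov}: the bounds~\eqref{intro} are stated in full and proved.\\
--- Section~\ref{sec:MW}: consequences are drawn for the threshold and for stability at finite times.\\
--- Section~\ref{sec:examples}: examples show how far the bounds can be improved.\\
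--- Section~\ref{sec:conclusion}: some remaining questions are listed.\\
--- Appendix~\ref{appendix}: the Hardy inequality behind the lower bound is proved.

\begin{notation}
Vectors in $\R^n$ are written $\vec a,\ldots$ and $n$-by-$n$ matrices $\mathbf A,\ldots$. The symbol $\norm{\,\cdot\,}$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The norm and inner product of real $L^2(\R^n)$ are $\norm{\,\cdot\,}_2$ and $\langle\,\cdot\,,\cdot\,\rangle$. We write $x^+=\max\{x,0\}$.
\end{notation}

\section{A model without isotropy}
\label{sec:model}

From now on, $\vec f$ is a zero-mean Gaussian field with covariance
\begin{equation}\label{covar}
\E[f_i(\vec x;t)f_j(\vec y;s)]=D_{ij}(\vec x-\vec y)\,\delta(t-s),
\end{equation}
where the functions $D_{ij}$ are smooth. Equation~\eqref{model} then generates a stochastic flow of diffeomorphisms~\cite{Kunita}. By homogeneity, its It\^o and Stratonovich versions differ by a constant vector, which disappears upon differentiation. In either version, the derivative of $\vec x(t)$ with respect to $\vec x(0)$ is $e^{-\mu t}\mathbf U(t)$, where
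\begin{equation}\label{U}
d\mathbf U(t)=d\mathbf B(t)\,\mathbf U(t),\qquad \mathbf U(0)=\mathbf I,\qquad
B_{ik}(t)=\int_0^t\p_kf_i(\vec x(s);s)\,ds,
\end{equation}
and both integrals are It\^o integrals; compare the proof of \cite[Proposition~2.5]{vBD}. The martingale $\mathbf B$ has constant covariation rates, so it is a Brownian motion with
\begin{equation}\label{Bcov}
\E[B_{ik}(t)B_{j\ell}(t)]=-\p_k\p_\ell D_{ij}(\vec 0)\,t.
\end{equation}

Let $e^{\lambda_1(t)}\geq\cdots\geq e^{\lambda_n(t)}$ be the singular values of $\mathbf U(t)$. By the subadditive ergodic theorem, $\lambda_i(t)/t$ converges almost surely and in mean to a constant $\gamma_i$. The Lyapunov exponents of~\eqref{model} are $\gamma_i-\mu$. As in~\cite{Ipsen}, stability is decided by the sign of the largest of them, so the threshold is $\mu_c=\gamma_1$.

The exponents do not depend on the choice of linear coordinates, and we want a measure of interaction strength with the same property. Put
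\begin{equation}\label{EC}
\cE=\inf_{\mathbf G\in\mathrm{GL}_n(\R)}\E\norm{\mathbf G\mathbf B(1)\mathbf G^{-1}}^2,
\qquad
\cC=\E\big[(\tr\mathbf B(1))^2\big].
\end{equation}
The field is incompressible precisely when $\cC=0$. Homogeneity has the following consequence for the noise.

\begin{lemma}\label{lem:rank}
There are finitely many rank-one matrices $\mathbf R_\alpha=\vec a_\alpha\vec k_\alpha^T$ such that $\mathbf B(t)$ has the law of $\sum_\alpha\mathbf R_\alpha W_\alpha(t)$, with independent standard Brownian motions $W_\alpha$. Conversely, every finite family of rank-one matrices arises from a field of the form~\eqref{covar}.
\end{lemma}

\begin{proof}
By Bochner's theorem, $(D_{ij})$ is the Fourier transform of a measure with values in the positive semi-definite Hermitian matrices. Write the real part of this measure as $\mathbf A(\xi)\nu(d\xi)$, where $\nu\geq0$ and $\mathbf A(\xi)$ is symmetric and positive semi-definite. Since $D_{ij}$ is real,
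\[
-\p_k\p_\ell D_{ij}(\vec 0)=\int A_{ij}(\xi)\,\xi_k\xi_\ell\,\nu(d\xi).
\]
Now $\mathbf A$ is the sum of $\vec a\vec a^T$ over the columns $\vec a$ of $\mathbf A^{1/2}$. Hence the covariance of $\mathbf B(1)$ is a non-negative multiple of an average over the compact set $\{\mathbf R\otimes\mathbf R:\operatorname{rank}\mathbf R=1,\ \norm{\mathbf R}=1\}$. Carath\'eodory's theorem turns this average into a finite sum. For the converse, take $\mathbf D(\vec r)=\sum_\alpha\vec a_\alpha\vec a_\alpha^T\cos(\vec k_\alpha\cdot\vec r)$.
\end{proof}

We fix such a family and write $c_\alpha=\tr\mathbf R_\alpha$. Then $\mathbf R_\alpha^2=c_\alpha\mathbf R_\alpha$ and
\begin{equation}\label{EC2}
\cE=\inf_{\mathbf G}\sum_\alpha\norm{\mathbf G\mathbf R_\alpha\mathbf G^{-1}}^2,\qquad \cC=\sum_\alpha c_\alpha^2\leq\cE .
\end{equation}
It\^o's formula gives $\log\det\mathbf U(t)=\sum_\alpha c_\alpha W_\alpha(t)-\cC t/2$, and therefore
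\begin{equation}\label{sum}
\gamma_1+\cdots+\gamma_n=-\cC/2.
\end{equation}

Call a finite family of real square matrices $A_\alpha$ \emph{balanced} if $\sum_\alpha A_\alpha A_\alpha^T=\sum_\alpha A_\alpha^TA_\alpha$. The next lemma collects some elementary facts from the theory of minimal vectors~\cite{KN}.

\begin{lemma}\label{lem:balance}
\textup{(i)} Let $(A_\alpha)$ be a balanced family of $d$-by-$d$ matrices. No simultaneous conjugation decreases $\sum_\alpha\norm{A_\alpha}^2$, and the spectral radius of $\sum_\alpha A_\alpha\otimes A_\alpha$ is at least $d^{-1}\sum_\alpha\norm{A_\alpha}^2$.

\textup{(ii)} Some sequence of simultaneous conjugates of $(\mathbf R_\alpha)$ converges to a balanced family $(\mathbf R_\alpha^\infty)$ of matrices of rank at most one, with $\sum_\alpha\norm{\mathbf R_\alpha^\infty}^2=\cE$.
\end{lemma}

\begin{proof}
(i) Put $\Psi(Z)=\sum_\alpha A_\alpha ZA_\alpha^T$. Let $Z$ be positive definite with eigenvalues $z_p$. In an orthonormal eigenbasis of $Z$,
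\begin{equation}\label{convex}
\tr\big(Z^{-1}\Psi(Z)\big)=\sum_{\alpha,p,q}(A_\alpha)_{pq}^2\frac{z_q}{z_p}
\geq\sum_{\alpha,p,q}(A_\alpha)_{pq}^2(1+\log z_q-\log z_p)=\sum_\alpha\norm{A_\alpha}^2,
\end{equation}
where the logarithms cancel because the family is balanced. The choice $Z=(G^TG)^{-1}$ gives the first claim. If $z$ exceeds the spectral radius of $\Psi$, then $Z=\sum_{N\geq0}z^{-N}\Psi^N(I)$ is positive definite and $\Psi(Z)=z(Z-I)$. The left-hand side of~\eqref{convex} is then at most $zd$, which gives the second claim.

(ii) A minimising sequence of conjugates is bounded, so a subsequence converges. For symmetric $\mathbf H$, the sum $\sum_\alpha\norm{e^{\epsilon\mathbf H}\mathbf R_\alpha^\infty e^{-\epsilon\mathbf H}}^2$ is at least $\cE$ and equals $\cE$ at $\epsilon=0$. Its derivative at $\epsilon=0$ thus vanishes for all $\mathbf H$, which says that the limit is balanced.
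\end{proof}

\section{Lyapunov exponents and the Hardy inequality}
\label{sec:lyapunov}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $n\geq1$ and every zero-mean Gaussian field with smooth covariance~\eqref{covar},
\begin{equation}\label{main}
\frac{\cE}{336}\leq\sum_{i=1}^n\abs{\gamma_i}\leq\frac{5\cE}8
\qquad\text{and}\qquad
\sum_{i=1}^n\gamma_i^+\geq\frac{\cE-168\,\cC}{384}.
\end{equation}
Moreover, at every time $t\geq0$,
\begin{equation}\label{finite}
\E\prod_{i=1}^n\big(\cosh\lambda_i(t)\big)^{-1/2}\leq\exp\Big(-\frac{\cE-72\,\cC}{384}\,t\Big).
\end{equation}
If the field is incompressible, then $\cE/384\leq\sum_i\gamma_i^+\leq\cE/4$.
\end{theorem}

\begin{remark}\label{rem:triangular}
For an incompressible field, $\cE$ is the enstrophy minimised over linear coordinates, up to a conventional factor. If the field is also periodic and $\mu=0$, then $\sum_i\gamma_i^+$ is the Kolmogorov--Sinai entropy of the flow on the torus~\cite{LY}. The theorem then says that entropy and minimal enstrophy agree up to universal factors.

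The degenerate case is easily described. If $\cE=0$, then $\sum_\alpha\mathbf R_\alpha\otimes\mathbf R_\alpha$ has spectral radius zero, so the map $\mathbf Z\mapsto\sum_\alpha\mathbf R_\alpha\mathbf Z\mathbf R_\alpha^T$ is nilpotent. Applying its powers to $\mathbf I$ shows that all sufficiently long products of the $\mathbf R_\alpha$ vanish. Hence these matrices are strictly triangular in a common basis, in which $f_i$ depends on $x_1,\ldots,x_{i-1}$ only. Conversely, diagonal rescaling shows that such a field has $\cE=0$.
\end{remark}

\begin{proof}[Proof of the lower bounds]
We let the evolution matrix act on $L^2(\R^n)$. The idea of bounding Lyapunov exponents from below through a unitary representation is due to Virtser~\cite{Virtser}; see also~\cite{SVW}. For $\det\mathbf G>0$, put
\begin{equation}\label{Pi}
(\Pi(\mathbf G)v)(\vec x)=(\det\mathbf G)^{-1/2}v(\mathbf G^{-1}\vec x),
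\qquad
X_\alpha v=(\mathbf R_\alpha\vec x)\cdot\nabla v+\tfrac12c_\alpha v .
\end{equation}
Then $\Pi$ is a representation by isometries, $X_\alpha$ is anti-symmetric on Schwartz functions, and $-X_\alpha$ generates the group $w\mapsto\Pi(e^{w\mathbf R_\alpha})$. Let $\phi(\vec x)=\pi^{-n/4}e^{-\norm{\vec x}^2/2}$. If $\mathbf G$ has singular values $e^{\lambda_i}$, a Gaussian integration gives
\begin{equation}\label{overlap}
\langle\phi,\Pi(\mathbf G)\phi\rangle=\prod_{i=1}^n(\cosh\lambda_i)^{-1/2}.
\end{equation}

For a Schwartz function $v$, each Schwartz seminorm of $\Pi(\mathbf G)v$ is bounded by a polynomial in $\norm{\mathbf G}$ and $\norm{\mathbf G^{-1}}$. The matrices $\mathbf U(t)^{\pm1}$ have moments of all orders, locally uniformly in $t$. Hence $v_t=\E[\Pi(\mathbf U(t))\phi]$ is a Schwartz function, and we may differentiate under the expectation. The Stratonovich form of~\eqref{U} is
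\[
d\mathbf U=\sum_\alpha\mathbf R_\alpha\mathbf U\circ\big(dW_\alpha-\tfrac12c_\alpha dt\big),
\qquad\text{so}\qquad
\p_tv_t=\frac12\sum_\alpha\big(X_\alpha^2+c_\alpha X_\alpha\big)v_t .
\]
By anti-symmetry and the Hardy inequality of Theorem~\ref{thm:hardy},
\[
\frac d{dt}\norm{v_t}_2^2=-\sum_\alpha\norm{X_\alpha v_t}_2^2\leq-\frac{\cE-72\,\cC}{192}\norm{v_t}_2^2 .
\]
Since $\langle\phi,v_t\rangle\leq\norm{v_t}_2$, this and~\eqref{overlap} prove~\eqref{finite}.

Apply Jensen's inequality to~\eqref{finite}, use $\log\cosh\lambda\leq\abs\lambda$, and let $t\to\infty$. With $\Sigma=\sum_i\abs{\gamma_i}$, we get $192\,\Sigma\geq\cE-72\,\cC$. By~\eqref{sum} we also have $\cC\leq2\Sigma$, so $336\,\Sigma\geq\cE$. Finally, $\sum_i\gamma_i^+=\frac12(\Sigma-\frac12\cC)\geq(\cE-168\,\cC)/384$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We use the classical formula for the growth of volumes~\cite{Baxendale}. Let $\mathbf V(t)$ consist of $p$ columns of $\mathbf U(t)$, let $\mathbf P$ be the orthogonal projection onto their span, and let $\mathbf Q=\mathbf I-\mathbf P$. For rank-one matrices, It\^o's formula gives
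\[
d\,\tfrac12\log\det(\mathbf V^T\mathbf V)=\sum_\alpha\tr(\mathbf P\mathbf R_\alpha)\,dW_\alpha
+\frac12\sum_\alpha\Big(\norm{\mathbf Q\mathbf R_\alpha\mathbf P}^2-(\tr\mathbf P\mathbf R_\alpha)^2\Big)dt .
\]
The martingale part is almost surely $o(t)$, and $\gamma_1+\cdots+\gamma_p$ is the largest growth rate among the choices of columns. By~\eqref{sum}, $\Sigma=2\max_{0\leq p\leq n}(\gamma_1+\cdots+\gamma_p)+\cC/2$. Thus
\[
\Sigma\leq\max_{\mathbf P}\sum_\alpha\Big(\norm{\mathbf Q\mathbf R_\alpha\mathbf P}^2-(\tr\mathbf P\mathbf R_\alpha)^2+\tfrac12(\tr\mathbf R_\alpha)^2\Big),
\]
with the maximum taken over all orthogonal projections. The left-hand side is invariant under conjugation and the right-hand side is continuous, so we may replace $\mathbf R_\alpha$ by $\mathbf R_\alpha^\infty$. For a balanced family, $\sum_\alpha\norm{\mathbf Q\mathbf R_\alpha\mathbf P}^2=\sum_\alpha\norm{\mathbf P\mathbf R_\alpha\mathbf Q}^2$. We may therefore replace each summand by
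\[
F(\mathbf R)=\tfrac12\norm{\mathbf Q\mathbf R\mathbf P}^2+\tfrac12\norm{\mathbf P\mathbf R\mathbf Q}^2-\xi^2+\tfrac12(\xi+\eta)^2,
\qquad \xi=\tr\mathbf P\mathbf R,\quad\eta=\tr\mathbf Q\mathbf R .
\]
Let $\mathbf R=\vec a\vec k^T$ with unit vectors $\vec a$ and $\vec k$. Then
\[
\abs\xi\leq\norm{\mathbf P\mathbf R\mathbf P}=\norm{\mathbf P\vec a}\norm{\mathbf P\vec k},
\qquad
\abs\eta\leq\norm{\mathbf Q\mathbf R\mathbf Q}=\norm{\mathbf Q\vec a}\norm{\mathbf Q\vec k},
\]
and so $\abs\xi+\abs\eta\leq1$. The squared norms of the four blocks of $\mathbf R$ add up to one, whence
\[
F(\mathbf R)\leq\tfrac12-\xi^2+\xi\eta\leq\tfrac12+\abs\xi-2\xi^2\leq\tfrac58 .
\]
Since $F$ is homogeneous of degree two, $\Sigma\leq5\cE/8$. In the incompressible case $\eta=-\xi$, so $F(\mathbf R)\leq\frac12$ and $\sum_i\gamma_i^+=\Sigma/2\leq\cE/4$.
\end{proof}

\section{May--Wigner transition and stability at finite times}
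\label{sec:MW}

Theorem~\ref{thm:main} places a lower limit on the relaxation rate needed for stability.

\begin{corollary}\label{cor:threshold}
Consider a field~\eqref{covar} with $\cC<\cE/168$, and put $\kappa=(1-168\,\cC/\cE)/384$. Then $\mu_c\geq\kappa\,\cE/n$. If the field is incompressible, then for all $\mu,t\geq0$ the probability that no infinitesimal perturbation has grown at time $t$ satisfies
\begin{equation}
\mathbb P\big[\lambda_1(t)\leq\mu t\big]\leq\exp\Big(-\Big(\frac{\cE}{384}-n\mu\Big)t\Big).
\end{equation}
\end{corollary}

\begin{proof}
We have $n\gamma_1^+\geq\sum_i\gamma_i^+\geq\kappa\cE>0$. In the incompressible case $\sum_i\lambda_i(t)=0$. On the event $\lambda_1(t)\leq\mu t$ we then have $\sum_i\abs{\lambda_i(t)}\leq2n\mu t$, so the product in~\eqref{finite} is at least $e^{-n\mu t}$. Markov's inequality completes the proof.
\end{proof}

A matching upper bound on $\mu_c$ requires the interaction to be spread over the system, since otherwise two components could carry all of it. It is enough to assume that
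\begin{equation}\label{even}
\E[\mathbf B(1)\mathbf B(1)^T]=\E[\mathbf B(1)^T\mathbf B(1)]=ns^2\,\mathbf I,
\end{equation}
where $s^2>0$ is the average variance of an entry. This is far weaker than isotropy: it imposes of order $n^2$ conditions on a tensor with of order $n^4$ components.

\begin{corollary}\label{cor:even}
Suppose that a field~\eqref{covar} satisfies~\eqref{even}. Then $\cE=n^2s^2$. If also $\cC<\cE/168$, then
\begin{equation}\label{window}
\kappa\,ns^2\leq\mu_c\leq\tfrac12ns^2,
\end{equation}
and for $\mu\geq0$ the system~\eqref{model} has at least $2n(\kappa-\mu/ns^2)$ positive Lyapunov exponents.
\end{corollary}

\begin{proof}
The family $(\mathbf R_\alpha)$ is balanced, so $\cE=n^2s^2$ by Lemma~\ref{lem:balance}(i). The lower bound is Corollary~\ref{cor:threshold}. It\^o's formula gives $\E\norm{\mathbf U(t)}^2=ne^{ns^2t}$, so $\gamma_1\leq ns^2/2$ by Jensen's inequality. If exactly $N$ of the $\gamma_i$ exceed $\mu$, then $\kappa n^2s^2\leq\sum_i\gamma_i^+\leq Nns^2/2+n\mu$.
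\end{proof}

The scale $\mu_c\asymp ns^2$ found in~\cite{Ipsen} therefore holds for every incompressible field satisfying~\eqref{even}. As an illustration, take a directed graph without loops in which all in-degrees and out-degrees equal $d\geq1$. Let $f_i=\sum_{k\to i}h_{ik}(x_k;t)$, where the $h_{ik}$ are independent homogeneous white-in-time Gaussian fields on $\R$ whose derivatives have unit intensity. Then $d/384\leq\mu_c\leq d/2$, whatever the size and the geometry of the graph.

\section{Sharpness and the role of the assumptions}
\label{sec:examples}

Let us first compare with the isotropic model. In the parameters of~\cite{Ipsen}, the off-diagonal entries of $\mathbf B(1)$ have variance $\sigma^2$ and the diagonal entries have variance $(1+2\tau)\sigma^2$, with $-1/(n+1)\leq\tau\leq1$. Condition~\eqref{even} holds, and the known spectrum \cite[Proposition~2.5]{vBD} gives
\begin{equation}\label{iso}
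\gamma_i=\frac{\sigma^2}2\big(n-2(1+\tau)i\big),\qquad
\cE=n(n+2\tau)\sigma^2,\qquad
\cC=n\big(1+(n+1)\tau\big)\sigma^2 .
\end{equation}
The exponents displayed in~\cite{Ipsen} are larger by $\cC/2n$, because the linearised equation~\eqref{U} is read there in the Stratonovich sense. The two formulae agree for incompressible fields.

\paragraph{The constants.}
For gradient fields, $\tau=1$, formula~\eqref{iso} gives $\sum_i\abs{\gamma_i}/\cE\to\frac12\int_0^1\abs{1-4x}\,dx=\frac58$ as $n\to\infty$. The upper constant in~\eqref{main} is thus optimal. For $n=3$ and $\tau=-\frac14$ the same ratio equals $\frac15$, so the optimal lower constant lies between $\frac1{336}$ and $\frac15$.

Isotropic incompressible fields have $\mu_c/ns^2\to\frac12$. Hence the order $\cE/n$ in Corollary~\ref{cor:threshold} and the upper constant in~\eqref{window} are both optimal. On the other hand, a direct sum of $n/2$ independent copies of the planar field with $\tau=-\frac13$ is incompressible, satisfies~\eqref{even}, and has $\mu_c/ns^2=\frac14$. So the two sides of~\eqref{window} cannot be made to meet, even as $n\to\infty$.

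\paragraph{Compressibility.}
The planar field with $\tau=0$ has $\gamma_1=0$ and $\cC=\cE/2$. Direct sums of independent copies satisfy~\eqref{even} and are stable for every $\mu>0$, in every even dimension. The condition $\cC<\cE/168$ therefore cannot be relaxed to $\cC\leq\cE/2$. This differs from the isotropic model, where $\mu_c>0$ for every $\tau$ once $n\geq5$.

\paragraph{Homogeneity.}
The lower bounds are false for general linear models. Identify $\R^4$ with $\mathbb C^2$ and let $\mathbf B(t)=\operatorname{diag}(Z(t),-Z(t))$, where $Z=W_1+iW_2$. This noise is traceless and satisfies~\eqref{even}, and its It\^o and Stratonovich equations coincide. But $\mathbf U(t)=\operatorname{diag}(e^{Z(t)},e^{-Z(t)})$, so all exponents vanish. Direct sums give examples of arbitrarily large dimension.

\paragraph{Second moments.}
Theorem~\ref{thm:main} expresses an almost sure quantity through second moments, up to constants. One might hope that, even without~\eqref{even}, the threshold of an incompressible field is likewise comparable to its mean-square version
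\[
\mu_{\rm ms}=\lim_{t\to\infty}\frac1{2t}\log\E\norm{\mathbf U(t)}^2 .
\]
It\^o's formula gives $2\mu_{\rm ms}\leq\sum_\alpha\norm{\mathbf R_\alpha}^2$ in any coordinates, so $2\mu_{\rm ms}\leq\cE$. For incompressible fields we thus have $\mu_{\rm ms}/(192n)\leq\mu_c\leq\mu_{\rm ms}$. The following example shows that a power of $n$ must be lost here.

\begin{proposition}\label{prop:ms}
For every $m\geq2$ there is an incompressible field~\eqref{covar} in dimension $m+1$ with $\mu_{\rm ms}\geq\frac12(1-1/m)$ and $\mu_c\leq2m^{-1/4}$.
\end{proposition}

\begin{proof}
Let $\vec e_0,\ldots,\vec e_m$ be the standard basis. By Lemma~\ref{lem:rank}, we may take the traceless matrices $\mathbf R_\alpha=m^{-1/2}(\vec e_0-\vec e_\alpha)(\vec e_0+\vec e_\alpha)^T$, $1\leq\alpha\leq m$. Let $\vec r(t)=\mathbf U(t)\vec r(0)$ and $q_\alpha=r_0+r_\alpha$. Then $dq_\alpha=m^{-1/2}\sum_{\beta\neq\alpha}q_\beta\,dW_\beta$. Hence $\E\sum_\alpha q_\alpha^2$ is proportional to $e^{(1-1/m)t}$, which proves the first bound.

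For $0<\epsilon\leq1$, define the norm $N_\epsilon=(r_0^2+\epsilon^2\sum_{\alpha\geq1}r_\alpha^2)^{1/2}$. The generator $L$ of $\vec r(t)$ satisfies
\[
LN_\epsilon=\frac1{2mN_\epsilon^3}\sum_{\alpha=1}^mq_\alpha^2\Big[(1+\epsilon^2)N_\epsilon^2-(r_0-\epsilon^2r_\alpha)^2\Big].
\]
The square bracket equals $\epsilon^2\big(N_1^2+2r_0r_\alpha+\epsilon^2\sum_{\beta\neq0,\alpha}r_\beta^2\big)$, which is at most $2\epsilon^2N_1^2$. With $\delta=m^{-1/2}$, we also have $m^{-1}\sum_\alpha q_\alpha^2\leq2N_\delta^2$. Therefore $LN_\epsilon\leq2\epsilon^2N_\delta^2N_1^2/N_\epsilon^3$. Since $\delta N_1\leq N_\delta\leq N_1$, it follows that
\[
LN_1\leq2N_\delta\qquad\text{and}\qquad LN_\delta\leq2\delta N_1 .
\]
The norm $N=N_\delta+\delta^{1/2}N_1$ thus satisfies $LN\leq2\delta^{1/2}N$ away from the origin. So $e^{-2\delta^{1/2}t}N(\vec r(t))$ is a positive supermartingale for every $\vec r(0)\neq\vec0$, and $\gamma_1\leq2\delta^{1/2}$.
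\end{proof}

\section{Conclusions and open problems}
\label{sec:conclusion}

For Gaussian fields which are homogeneous and white-in-time, a single number computed from the covariance determines $\sum_i\abs{\gamma_i}$ up to universal factors. When the compressibility is small and the interaction is evenly spread in the sense of~\eqref{even}, this fixes the order of the May--Wigner threshold. Isotropy affects the constant in front, but not the scale.

Several questions remain. We have not found the optimal lower constant in~\eqref{main}. Nor do we know the largest $c$ such that $\cC<c\,\cE$ forces $\mu_c>0$ in all dimensions; it lies between $1/168$ and $1/2$. For incompressible fields, the smallest possible ratio $\mu_c/\mu_{\rm ms}$ lies between the orders $n^{-1}$ and $n^{-1/4}$, and the correct power is open. Finally, our argument does not cover the time-correlated fields discussed in \cite[Section~5]{Ipsen}, for which $\mathbf B$ is no longer a Brownian motion.

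\appendix

\section{A Hardy inequality for vector fields of rank one}
\label{appendix}

Let $(\mathbf R_\alpha)$ be any finite family of real $n$-by-$n$ matrices of rank one, with traces $c_\alpha$. Define $\cE$ and $\cC$ by~\eqref{EC2}, and $\Pi$ and $X_\alpha$ by~\eqref{Pi}.

\begin{theorem}\label{thm:hardy}
For every real Schwartz function $u$ on $\R^n$,
\begin{equation}
\sum_\alpha\norm{X_\alpha u}_2^2\geq\frac{\cE-72\,\cC}{192}\,\norm u_2^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:hardy}
For every real Schwartz function $u$ on $\R^n$,
\begin{equation}
\sum_\alpha\int\big((\mathbf R_\alpha\vec x)\cdot\nabla u\big)^2d\vec x\geq\frac{\cE}{288}\int u^2\,d\vec x .
\end{equation}
\end{corollary}

\begin{remark}
For $n=1$ the corollary is Hardy's inequality, up to the constant. The proof of the theorem compares $\Pi$ with the action of matrices on the exterior algebra. If all the $X_\alpha u$ are small, then random products of the matrices $e^{w\mathbf R_\alpha}$, taken in any prescribed order, have a fair chance of staying small. Rank one makes such a product affine in each factor, and this forces every long product of the exterior generators to be small. The second moment of these products, however, grows at rate at least $\cE/4$. Step~3 below is the convexity argument behind the Donsker--Varadhan formula~\cite{DV}, and Step~4 is a Gaussian relative of Mahler's bound on the coefficients of a polynomial~\cite{Mahler}.
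\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hardy}]
By density, we may assume that $u$ is smooth with compact support and that $\norm u_2=1$.

\medskip\noindent\emph{Step 1: the exterior algebra.}
Give the operators on the $2^n$-dimensional space $\bigwedge\R^n$ the inner product $(A,A')_*=2^{-n}\tr(A^TA')$, with norm $\norm{\,\cdot\,}_*$. For $\det\mathbf G>0$, consider the representation $\Lambda(\mathbf G)=(\det\mathbf G)^{-1/2}\bigwedge\mathbf G$. If $\mathbf G$ has singular values $e^{\lambda_i}$, then
\[
\norm{\Lambda(\mathbf G)}_*^2=\frac{\det(\mathbf I+\mathbf G^T\mathbf G)}{2^n\det\mathbf G}=\prod_{i=1}^n\cosh\lambda_i .
\]
Comparison with~\eqref{overlap} gives
\begin{equation}\label{duality}
\langle\phi,\Pi(\mathbf G)\phi\rangle=\norm{\Lambda(\mathbf G)}_*^{-1}\leq\norm{\Lambda(\mathbf G)}_*^{-1/2}.
\end{equation}

Let $\psi_i$ denote exterior multiplication by $\vec e_i$. Then $\Lambda(e^{w\mathbf R})=e^{wK(\mathbf R)}$, where
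\[
K(\mathbf R)=\sum_{i,k}R_{ik}\big(\psi_i\psi_k^T-\tfrac12\delta_{ik}\big).
\]
The map $K$ preserves commutators and transposes. In the standard basis of $\bigwedge\R^n$, one checks that the $n^2$ operators in parentheses are orthogonal and have squared norm $\frac14$. Hence
\begin{equation}\label{isometry}
\norm{K(\mathbf R)}_*^2=\tfrac14\norm{\mathbf R}^2 .
\end{equation}
Write $K_\alpha=K(\mathbf R_\alpha)$ and $b_\alpha=c_\alpha/2$. If $\mathbf R_\alpha=\vec a\vec k^T$, then $K_\alpha+b_\alpha$ is contraction with $\vec k$ followed by exterior multiplication by $\vec a$. Its square is $c_\alpha(K_\alpha+b_\alpha)$, so $K_\alpha^2=b_\alpha^2$. Therefore
\begin{equation}\label{affine}
\Lambda(e^{w\mathbf R_\alpha})=\cosh(b_\alpha w)+\frac{\sinh(b_\alpha w)}{b_\alpha}K_\alpha .
\end{equation}
Here and below, expressions are extended to $b_\alpha=0$ by continuity.

\medskip\noindent\emph{Step 2: long products are large on average.}
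Let $\varrho$ be the spectral radius of $\sum_\alpha K_\alpha\otimes K_\alpha$. It depends continuously on $(\mathbf R_\alpha)$. It is also unchanged when the family is conjugated by $\mathbf G$, since this conjugates each $K_\alpha$ by $\bigwedge\mathbf G$. We may thus compute $\varrho$ from the family $(\mathbf R_\alpha^\infty)$ of Lemma~\ref{lem:balance}(ii). The family $K(\mathbf R_\alpha^\infty)$ is balanced, because $K$ preserves commutators and transposes. Lemma~\ref{lem:balance}(i) with $d=2^n$ and~\eqref{isometry} give $\varrho\geq\cE/4$. Expanding the $N$th power of $\sum_\alpha K_\alpha\otimes K_\alpha$ and taking Frobenius norms, we obtain
\begin{equation}\label{large}
(\cE/4)^N\leq\varrho^N\leq2^n\sum_{\alpha_1,\ldots,\alpha_N}\norm{K_{\alpha_N}\cdots K_{\alpha_1}}_*^2 .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for a negative moment.}
Define
\[
y_\alpha=2\norm{X_\alpha u}_2^2+\tfrac34c_\alpha^2,\qquad \theta_\alpha=\frac{2\norm{X_\alpha u}_2^2}{y_\alpha}\in[0,1].
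\]
We have $y_\alpha>0$. Otherwise $(\vec k\cdot\vec x)(\vec a\cdot\nabla u)$ would vanish identically, which is impossible for a non-zero $u$ of compact support. Fix a word $\alpha_1,\ldots,\alpha_N$. Let $w_1,\ldots,w_N$ be independent centred Gaussian variables, $w_\ell$ having variance $1/y_{\alpha_\ell}$, and put
\[
\mathbf G=e^{w_N\mathbf R_{\alpha_N}}\cdots e^{w_1\mathbf R_{\alpha_1}}.
\]
We claim that
\begin{equation}\label{lower}
\E\norm{\Lambda(\mathbf G)}_*^{-1/2}\geq C_u\prod_{\ell=1}^Ne^{-\theta_{\alpha_\ell}/4},
\end{equation}
where $C_u>0$ depends on $u$, but neither on the word nor on $N$.

Let $v$ be a strictly positive Schwartz function, and let $v_h=\E[\Pi(e^{w\mathbf R_\alpha})v]$, where $w$ is a centred Gaussian variable of variance $h$. As in Section~\ref{sec:lyapunov}, $v_h$ is a Schwartz function. It is strictly positive and satisfies $\p_hv_h=\frac12X_\alpha^2v_h$. A direct computation, which includes the term of order zero in $X_\alpha$, gives
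\[
X_\alpha\Big(\frac{u^2}{v_h}\Big)=\frac{2u\,X_\alpha u}{v_h}-\frac{u^2X_\alpha v_h}{v_h^2}.
\]
Since $X_\alpha$ is anti-symmetric and $u$ has compact support,
\[
\frac d{dh}\int u^2\log v_h
=\frac12\int\bigg[\Big(\frac{uX_\alpha v_h}{v_h}\Big)^2-2(X_\alpha u)\frac{uX_\alpha v_h}{v_h}\bigg]
\geq-\frac12\norm{X_\alpha u}_2^2 .
\]
Over the time $h=1/y_\alpha$, the integral $\int u^2\log v_h$ therefore drops by at most $\theta_\alpha/4$. Starting from $\phi$ and applying this once for each letter, we find for $\bar v=\E[\Pi(\mathbf G)\phi]$ that
\[
\int u^2\log\bar v\geq\int u^2\log\phi-\frac14\sum_{\ell=1}^N\theta_{\alpha_\ell}.
\]
By Jensen's inequality, the left-hand side is at most $\log\int u^2\bar v\leq\log\big(\max(u^2/\phi)\,\langle\phi,\bar v\rangle\big)$. Together with~\eqref{duality}, this proves~\eqref{lower}.

\medskip\noindent\emph{Step 4: an upper bound for the same moment.}
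Let $g=2^{-1/4}\Gamma(\frac14)/\sqrt\pi$, which is the mean of $\abs Z^{-1/2}$ for a standard Gaussian variable $Z$. Fix $\alpha$, drop it from the notation, and let $w$ be a centred Gaussian variable of variance $1/y$. We claim that, for every real $a$,
\begin{equation}\label{onestep}
\E\,\Big\lvert a\cosh(bw)+\frac{\sinh(bw)}b\Big\rvert^{-1/2}\leq M,
\qquad M=g\Big(\frac{2y}{1+\theta}\Big)^{1/4}.
\end{equation}
Substitute $z=\tanh(bw)/b$, so that $dw=\cosh^2(bw)\,dz$. The expectation becomes
\[
\sqrt{\frac y{2\pi}}\int\abs{a+z}^{-1/2}\cosh^{3/2}(bw)\,e^{-yw^2/2}\,dz .
\]
Put $y'=y-\frac32b^2=\frac12(1+\theta)y$. From $\cosh x\leq e^{x^2/2}$ and $\abs z\leq\abs w$, we get
\[
\cosh^{3/2}(bw)\,e^{-yw^2/2}\leq e^{-y'w^2/2}\leq e^{-y'z^2/2}.
\]
Insert this bound and extend the integral to all real $z$. The result is a convolution of two even functions which decrease on $(0,\infty)$, so it is largest at $a=0$. Its value there is $g\,y^{1/2}(y')^{-1/4}=M$, which proves~\eqref{onestep}.

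Now let $A=K_{\alpha_N}\cdots K_{\alpha_1}$, and suppose that $A\neq0$. For $0\leq\ell\leq N$, define
\[
p_\ell=\Big(\frac A{\norm A_*},\;K_{\alpha_N}\cdots K_{\alpha_{\ell+1}}\,
\Lambda\big(e^{w_\ell\mathbf R_{\alpha_\ell}}\cdots e^{w_1\mathbf R_{\alpha_1}}\big)\Big)_*.
\]
Then $p_0=\norm A_*$ and $\abs{p_N}\leq\norm{\Lambda(\mathbf G)}_*$. By~\eqref{affine},
\[
p_\ell=a_\ell\cosh(b_{\alpha_\ell}w_\ell)+p_{\ell-1}\frac{\sinh(b_{\alpha_\ell}w_\ell)}{b_{\alpha_\ell}},
\]
where $a_\ell$ and $p_{\ell-1}$ depend on $w_1,\ldots,w_{\ell-1}$ only. Conditioning on these variables and using~\eqref{onestep}, we get $\E\abs{p_\ell}^{-1/2}\leq M_{\alpha_\ell}\E\abs{p_{\ell-1}}^{-1/2}$. Hence
\begin{equation}\label{upper}
\E\norm{\Lambda(\mathbf G)}_*^{-1/2}\leq\norm A_*^{-1/2}\prod_{\ell=1}^NM_{\alpha_\ell}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
The function $2e^\theta/(1+\theta)$ increases on $[0,1]$, so
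\[
M_\alpha^4e^{\theta_\alpha}\leq eg^4y_\alpha=\frac{e\,\Gamma(\frac14)^4}{2\pi^2}\,y_\alpha<24\,y_\alpha ,
\]
the constant being $23.79\ldots$. Combining~\eqref{lower} with~\eqref{upper} and taking fourth powers gives
\[
\norm{K_{\alpha_N}\cdots K_{\alpha_1}}_*^2\leq C_u^{-4}\prod_{\ell=1}^N24\,y_{\alpha_\ell}
\]
for every word; the case $A=0$ is trivial. We insert this in~\eqref{large}, take $N$th roots and let $N\to\infty$. The factors $2^n$ and $C_u^{-4}$ disappear in the limit, and we are left with
\[
\frac\cE4\leq24\sum_\alpha y_\alpha=48\sum_\alpha\norm{X_\alpha u}_2^2+18\,\cC .
\]
This is the stated inequality.
\end{proof}

To obtain Corollary~\ref{cor:hardy}, take $\norm u_2=1$ and note that $\langle u,X_\alpha u\rangle=0$. Then
\[
\sum_\alpha\norm{(\mathbf R_\alpha\vec x)\cdot\nabla u}_2^2=\sum_\alpha\norm{X_\alpha u}_2^2+\frac\cC4
\geq\frac23\sum_\alpha\norm{X_\alpha u}_2^2+\frac\cC4\geq\frac{\cE}{288}.
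\]

\end{document}
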